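\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newcommand{\bs}{\boldsymbol}
\newcommand{\x}{\bs{x}}
\newcommand{\y}{\bs{y}}
\newcommand{\z}{\bs{z}}
\newcommand{\w}{\bs{w}}
\newcommand{\hw}{\hat{\bs{w}}}
\newcommand{\ba}{\bs{a}}
\newcommand{\ha}{\hat{\bs{a}}}
\newcommand{\bc}{\bs{c}}
\newcommand{\bh}{\bs{h}}
\newcommand{\bu}{\bs{u}}
\newcommand{\bv}{\bs{v}}
\newcommand{\bmu}{\bs{\mu}}
\newcommand{\bbeta}{\bs{\beta}}
\newcommand{\one}{\bs{1}}
\newcommand{\A}{\bs{A}}
\newcommand{\B}{\bs{B}}
\newcommand{\E}{\bs{E}}
\newcommand{\F}{\bs{F}}
\newcommand{\bH}{\bs{H}}
\newcommand{\I}{\bs{I}}
\newcommand{\N}{\bs{N}}
\newcommand{\bP}{\bs{P}}
\newcommand{\T}{\bs{T}}
\newcommand{\U}{\bs{U}}
\newcommand{\W}{\bs{W}}
\newcommand{\X}{\bs{X}}
\newcommand{\Z}{\bs{Z}}
\newcommand{\bDelta}{\bs{\Delta}}
\newcommand{\bGamma}{\bs{\Gamma}}
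\newcommand{\bSigma}{\bs{\Sigma}}
\newcommand{\bPsi}{\bs{\Psi}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rw}{\mathcal{R}_{\mathrm{wst}}}
\newcommand{\nm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\tr}{tr}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\begin{center}
{\bf\LARGE Negative ridge regularization is ``importance weighting''\\[4pt] without group labels}
\vspace*{.2in}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In an overparameterized Gaussian mixture model with a spurious feature, importance weights can rescue an under-represented group, while no nonnegative ridge penalty can. We show that a \emph{negative} penalty can, and that it needs no group labels. As the ridge parameter decreases towards minus the dimension, the unweighted estimator upweights the minority group by itself. Suppose that the core feature is at least as strong as the spurious one. Then a penalty that depends only on the sample size and the dimension attains the rate of inverse-frequency weighting. A penalty tuned on an ordinary validation split attains the worst-group error exponent of the best importance weights, including its leading constant. We also compute the limiting error at critical signal strength, find a sharp threshold when the spurious feature dominates, and show that with three or more groups the cost of dropping the weights is the cube root of the imbalance ratio.
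\end{abstract}

\section{Introduction}

A high-dimensional classifier can fit a small group of training examples by memorizing them, and then fail on fresh examples from that group~\cite{sagawa}. A standard remedy is to demand larger margins on the group through \emph{importance weights}~\cite{kini,behnia,wang}. This requires knowing which examples belong to it.

Lai and Muthukumar~\cite{lm} quantified the benefit for the cost-sensitive ridge estimator
\begin{equation}\label{eq:est}
\hw_{\tau,\bDelta}=\X^\top(\X\X^\top+\tau\I)^{-1}\bDelta^{-1}\y
\end{equation}
in a Gaussian mixture with $n$ examples in dimension $d$, of which $n_-$ are minority examples. Let the core and spurious features be equally strong, with total signal strength $R_+$. Their results show that the worst-group error vanishes when $R_+^2\gg d/n_-$ if inverse-frequency weights $\bDelta$ are used, but only when $R_+^2\gg dn/n_-^2$ if they are not. They also show that the penalty $\tau\ge0$ affects only constants. So the two parameters of~\eqref{eq:est} appear to have very different powers, and the useful one is the one that needs group labels.

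However, \eqref{eq:est} remains well defined until $\tau$ reaches about $-(\sqrt d-\sqrt n)^2$. We ask: \emph{over its full range, can the ridge parameter replace the importance weights?} In the model of~\cite{lm}, it can.

\paragraph{Our contributions:}
We characterize the group-wise error of~\eqref{eq:est} in finite samples, uniformly over positive and negative penalties (Theorem~\ref{thm:formula}). The unweighted estimator turns out to give each example in a group of size $n_b$ an implicit weight proportional to
\[
\frac{1}{\kappa+2\nm{\bmu_s}^2n_b},
\]
where $\bmu_s$ is the spurious mean and $\kappa$ is an increasing function of $\tau$. Nonnegative penalties have $\kappa\ge d$, which makes these weights nearly uniform. Negative penalties reach down to $\kappa\approx\sqrt{nd}$, and the weights move towards inverse frequencies. The price is extra noise, and our main finding is that for two groups this price is of lower order.
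\begin{itemize}
\item Every upweighting of the minority that leaves it the harder group is matched to first order, on both groups at once, by an unweighted estimator (Theorem~\ref{thm:dominate}).
\item The fixed choice $\tau=-d-n+\frac52\sqrt{nd}$ gives vanishing worst-group error whenever $R_+^2\gg d/n_-$, even if $n_-=1$ (Corollary~\ref{cor:fixed}).
\item Tuning $\tau$ on a validation split that has no group labels gives the exact exponent of the best weights (Theorem~\ref{thm:tune}).
\end{itemize}
Propositions~\ref{pro:critical}--\ref{pro:three} then determine the limits of the effect.

\paragraph{Organization of paper:} Section~\ref{sec:related} discusses earlier work, Section~\ref{sec:results} states the results, and Section~\ref{sec:proof} proves Theorems~\ref{thm:formula} and~\ref{thm:dominate} from two lemmas. Section~\ref{sec:conclusion} concludes. The appendices prove the lemmas and the remaining results.

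\subsection{Related work}\label{sec:related}

The data model goes back to~\cite{sagawa}. Margin adjustment in overparameterized mixtures is analyzed in~\cite{kini,wang,behnia,lm,mor}, where the adjustment uses known group or class membership. Methods without group labels typically infer weights or logit shifts from an auxiliary model~\cite{jtt,bayat}. Our estimator solves one linear system and does not try to identify the groups. Table~\ref{tab:comparison} compares it with the estimators of~\cite{lm}.

It is known that the optimal ridge penalty in regression can be negative~\cite{kobak,wuxu,tb}; see~\cite{zhao} for a recent iterative variant. Patil, Du and Tibshirani~\cite{patil} show that distribution shift can cause this. They study squared error with $d$ proportional to $n$ and a bounded covariance spectrum. Our change of variables~\eqref{eq:tau} and our noise factor $1-g^2$ are the isotropic case of the Marchenko--Pastur equations used there.

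For classification, Chang, Ahn and Jung~\cite{chang} and Kim, Ahn and Jung~\cite{kim} show that a projected, negatively ridged discriminant removes covariance spikes of order $d$ when $n$ is fixed. Closest to us, Tsigler, Chamon, Frei and Bartlett~\cite{tcfb} treat ridge classification with one anisotropic cluster per class. They allow penalties as negative as ours, bound the in-distribution margin up to constants, and give an example whose optimal penalty is negative. The idea that a negative penalty cancels the regularization induced by noise dimensions is due to these works. A related device in clustering is to delete the diagonal of the Gram matrix~\cite{ndaoud}.

To our knowledge, negative ridge has not been connected to importance weights or to worst-group error before. The effect we study also does not need a detectable spike for the minority group. That group contributes about $R_+n_-$ to the Gram matrix, and in Corollary~\ref{cor:fixed} this may be far smaller than the width $\sqrt{nd}$ of the noise spectrum.

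\subsection{Notation}
Vectors and matrices are in boldface, $\nm{\cdot}$ is the Euclidean or operator norm, and $\nm{\cdot}_F$ is the Frobenius norm. The standard Gaussian tail function is $Q$. Constants $c,C>0$, and those hidden in $O(\cdot)$, may vary between lines. In finite-sample statements they depend only on the parameters $K$ and $g_0$ of Theorem~\ref{thm:formula}. Asymptotic statements refer to sequences of problems with $n\to\infty$, and random quantities converge in probability.

\begin{table}[htbp]
\renewcommand{\arraystretch}{1.25}
\caption{Equally strong core and spurious features, with $d\ge CR_+n$}\label{tab:comparison}
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
Estimator & Group labels & $\Rw\to0$ when & $-\log\Rw$\\
\hline\hline
Unweighted, $\tau\ge0$~\cite{lm} & no & $R_+^2\gg dn/n_-^2$ & $\Theta(R_+^2n_-^2/(dn))$\\ \hline
$\Delta_\pm=n_\pm/n$, $\tau\ge0$~\cite{lm} & yes & $R_+^2\gg d/n_-$ & $\Theta(R_+^2n_-/d)$\\ \hline
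\textbf{Unweighted, fixed $\tau<0$} (Cor.~\ref{cor:fixed}) & no & $R_+^2\gg d/n_-$ & $\Theta(R_+^2n_-/d)$\\ \hline
\textbf{Unweighted, tuned $\tau$} (Thm.~\ref{thm:tune}) & no & $R_+^2\gg d/n_-$ & $\sim$ that of the best weights\\ \hline
\end{tabular}
\end{table}

\section{Group-wise error along the full ridge path}\label{sec:results}

\paragraph{Data distribution.}
We follow~\cite{behnia,lm}. An example has a label $y\in\{\pm1\}$, a group $b\in\{+,-\}$, and a feature $\x\in\R^d$ with
\begin{equation}\label{eq:model}
y\x=\bmu_b+\z,\qquad \z\sim\mathcal N(\bs0,\I_d).
\end{equation}
Here $\bmu_\pm=[\bmu_c;\pm\bmu_s]$, where the core mean $\bmu_c$ and the spurious mean $\bmu_s$ are nonzero. Put
\[
R_\pm=\nm{\bmu_c}^2\pm\nm{\bmu_s}^2,\qquad \rho=R_-/R_+,\qquad \nu=R_+-R_-=2\nm{\bmu_s}^2 .
\]
The Gram matrix $\bSigma=(\bmu_b^\top\bmu_{b'})_{b,b'}$ has diagonal entries $R_+$ and off-diagonal entries $R_-$. In Theorem~\ref{thm:formula} and Proposition~\ref{pro:three} we also allow~\eqref{eq:model} with $K$ groups and general means.

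\paragraph{Training dataset.}
The rows of $\X$ are $n$ independent examples, and $\y$ holds their labels. We condition on labels and groups. Group $b$ has $n_b\ge1$ examples, $\N=\operatorname{diag}(n_b)$, and $n_-\le n_+$. The imbalance and the minority signal-to-noise ratio are
\[
\epsilon=n_-/n_+,\qquad s=R_+\sqrt{n_-/d}.
\]

\paragraph{Assumptions on data.}
For a failure probability $\delta$, let $L=\log(n/\delta)$ and $\eta=\sqrt{L/n}$. In asymptotic statements $\delta=1/n$.
\begin{assumption}\label{asm}
For a sufficiently large constant $C$: \quad (A) $n\ge CL$, \quad (B) $d\ge4n$, \quad (C) $d\ge R_+n$.
\end{assumption}
For large $n$ this is implied by the assumptions of~\cite{lm}. We do not need their conditions $d\gtrsim n^2L$ and $\nm{\bmu_c}^2\gtrsim nL$.

\paragraph{Estimators.}
In~\eqref{eq:est}, $\bDelta$ is diagonal, with entry $\Delta_b>0$ for each example of group $b$. If $\X\X^\top+\tau\I\succ0$, then $\hw_{\tau,\bDelta}$ is the unique minimizer of $\|\bDelta^{-1}\y-\X\w\|^2+\tau\nm{\w}^2$ over the span of the training points. We parameterize the penalty by $g\in(0,1)$:
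\begin{equation}\label{eq:tau}
\kappa=\frac{\sqrt{nd}}{g},\qquad
\tau(g)=-d-n+\sqrt{nd}\Big(g+\frac1g\Big)=(\kappa-d)\Big(1-\frac n\kappa\Big).
\end{equation}
As $g$ increases, $\tau(g)$ decreases from $+\infty$ to $-(\sqrt d-\sqrt n)^2$. The nonnegative penalties are those with $g\le\sqrt{n/d}$, so they form a small part of the path when $d\gg n$. We write $\hw_g=\hw_{\tau(g),\I}$ for the \emph{unweighted} estimator, and set $\hw_0=\X^\top\y=\lim_{g\to0}\kappa\hw_g$.

\paragraph{Generalization error.}
The test error of $\w$ on group $b$ is $Q(m_b(\w))$, where $m_b(\w)=\bmu_b^\top\w/\nm{\w}$ is its \emph{test margin}. The worst-group error is $\Rw(\w)=Q(\min_bm_b(\w))$. For a nonzero vector $\bbeta$ indexed by the groups, define
\[
D(\bbeta)^2=\bbeta^\top(\bSigma+d\N^{-1})\bbeta,\qquad
M_b(\bbeta)=\frac{(\bSigma\bbeta)_b}{D(\bbeta)},\qquad
m^*=\max_{\bbeta\ne\bs0}\min_bM_b(\bbeta).
\]
One can read $M_b(\bbeta)$ as the typical test margin of the classifier that combines the group averages of $y_i\x_i$ with coefficients $\bbeta$.

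\subsection{Error analysis results}

\begin{theorem}\label{thm:formula}
Fix the number of groups $K$ and $g_0\in[1/2,1)$, and let Assumption~\ref{asm}(A,B) hold. With probability at least $1-\delta$, the following holds simultaneously for all $g\in(0,g_0]$, all weights and all groups. The matrix $\X\X^\top+\tau(g)\I$ is positive definite, and $\hw=\hw_{\tau(g),\bDelta}$ satisfies
\begin{equation}\label{eq:unnormalized}
\big|\bmu_b^\top\hw-(\bSigma\bbeta)_b\big|\le \frac{C\nm{\bmu_b}\sqrt L}{(nd)^{1/4}}D(\bbeta),\qquad
\Big|\sqrt{1-g^2}\,\nm{\hw}-D(\bbeta)\Big|\le C\eta D(\bbeta),
\end{equation}
where $\bbeta=(\bSigma+\kappa\N^{-1})^{-1}(1/\Delta_b)_b$. Consequently,
\begin{equation}\label{eq:margin}
m_b(\hw)=\big(1+O(\eta)\big)\sqrt{1-g^2}\,M_b(\bbeta)+O\bigg(\frac{\nm{\bmu_b}\sqrt L}{(nd)^{1/4}}\bigg).
\end{equation}
\end{theorem}

Letting $g\to0$ gives the same estimates for $\hw_0$, with $\bbeta=\N\one$. When $\nm{\bmu_b}^2=R_+$, the last term in~\eqref{eq:margin} is $O(\sqrt{Ls}/n^{1/4})$, which is $o(\sqrt s)$ asymptotically.

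For two groups, write $M_b(r)$ and $D(r)$ for the values at $\bbeta=(1,r)$. Thus $r=\epsilon$ weights all examples equally, and $r=1$ weights both groups equally. Inverting a $2\times2$ matrix shows that $\hw_g$ has $\bbeta\propto(1,r_g)$, where
\begin{equation}\label{eq:rg}
r_g=\frac{\nu+\kappa/n_+}{\nu+\kappa/n_-}=\epsilon\cdot\frac{\kappa+\nu n_+}{\kappa+\nu n_-}\in[\epsilon,1].
\end{equation}
These are the implicit weights from the introduction. The ratio $r_g$ is continuous and nondecreasing in $g$, with $r_0=\epsilon$. If $\tau\ge0$ and $R_-\ge0$, then $\kappa\ge d\ge\nu n$, so $r_g\le2\epsilon$. This is why ridge has so little effect in~\cite{lm}.

Negative penalties do not reach every ratio either, since $r_g$ can be close to $0$ along the whole path. The next theorem says that the missing ratios are not needed.

\begin{theorem}\label{thm:dominate}
Let Assumption~\ref{asm} hold and $R_-\ge0$. Take any penalty $\tau'\ge0$ and weights $\Delta_+\ge\Delta_-$ whose vector $\bbeta$ satisfies $M_+(\bbeta)\ge M_-(\bbeta)=:m\ge8$. There is a deterministic $g\in[0,1/2]$ such that, on the event of Theorem~\ref{thm:formula},
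\[
m_b(\hw_g)\ \ge\ \big(1-2m^{-2/3}-C\eta\big)\,m_b(\hw_{\tau',\bDelta})-\frac{C\sqrt{Ls}}{n^{1/4}}
\qquad\text{for both } b\in\{+,-\}.
\]
\end{theorem}

For the rate alone, one penalty works for all signal strengths and group sizes.

\begin{corollary}\label{cor:fixed}
Let Assumption~\ref{asm}(B,C) hold and $R_-\ge0$. If $n$ exceeds a universal constant, the unweighted estimator with $\tau=-d-n+\frac52\sqrt{nd}$ satisfies $\Rw\le Q(s/3-3)$ with probability at least $1-1/n$.
\end{corollary}

We next compare with the best possible weights. Suppose $R_-\ge0$ and $m^*\to\infty$. Lemma~\ref{lem:plane} below shows that $s\le\sqrt3\,m^*$ and that $m^*$ is attained at a positive vector $\bbeta^*$. By~\eqref{eq:margin}, no weights and no $\tau\ge0$ give a worst-group margin above $(1+o(1))m^*$, even if they are chosen with access to the test distribution. The choice $(1/\Delta_b)_b=(\bSigma+\kappa\N^{-1})\bbeta^*$ with $g\to0$ attains it. So the best cost-sensitive error is $\exp(-(1+o(1))m^{*2}/2)$. We attain it with no knowledge of the groups or of $R_\pm$.

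\begin{theorem}\label{thm:tune}
Let Assumption~\ref{asm} hold, $R_-\ge0$ and $m^*\to\infty$. Hold out a uniformly random set $V$ of $\lceil\pi_n n\rceil$ examples, where $\pi_n\to0$ and $\pi_n n_-\to\infty$. Compute the path $\hw_g$ on the remaining examples, and choose
\[
\hat g\in\underset{g\in[0,1/2]}{\arg\min}\ \sum_{i\in V}\exp\bigg(-\frac{y_i\x_i^\top\hw_g}{\nm{\hw_g}}\bigg).
\]
Then $\min_bm_b(\hw_{\hat g})/m^*\to1$. Equivalently, $\Rw(\hw_{\hat g})=\exp\big(-(1+o_P(1))\,m^{*2}/2\big)$.
\end{theorem}

For example, $\pi_n=1/\log n$ works whenever $n_-\gg\log n$. The margin $m^*$ may grow arbitrarily slowly. When it stays bounded, the price of the extra noise is visible and has a closed form.

\begin{proposition}[Critical signal strength]\label{pro:critical}
Let $R_-=0$, $\epsilon\to0$ and $R_+n/d\to0$, with $s>0$ fixed. For every $g_0<1$, uniformly in $g\in[0,g_0]$,
\[
\Rw(\hw_g)\to Q\bigg(\frac{gs^2\sqrt{1-g^2}}{\sqrt{1+g^2s^2}}\bigg).
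\]
The smallest limit is $Q(\sqrt{1+s^2}-1)$, attained at $g^2=1/(1+\sqrt{1+s^2})$. The best weights give $Q(s)$. For fixed $c>0$, every unweighted estimator with $\tau\ge-(1-c)d$ gives $1/2$.
\end{proposition}

Dropping the group labels therefore costs less than one unit of margin here. At $s=3$, the worst-group errors are about $0.13\%$ for the best weights, $1.5\%$ for negative ridge, and $50\%$ for nonnegative ridge. The last sentence of the proposition shows that the penalty must be $-(1-o(1))d$ to help at all.

The last two results leave the setting of~\cite{lm}. If the spurious feature dominates, the unweighted interpolator can misclassify almost the whole minority group. A negative penalty repairs this above a sharp threshold, and a difference of two points on the ridge path recovers the optimal exponent.

\begin{proposition}[Dominant spurious feature]\label{pro:dominant}
Let Assumption~\ref{asm} hold and fix $\rho\in(-1,0)$.
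\begin{enumerate}
\item[(a)] Let $\epsilon\to0$ and $R_+n/d\to0$, with $\theta=R_+n_-/\sqrt{nd}$ fixed. Every unweighted estimator with $\tau\ge0$ has $\Rw\to1$. For fixed $g\in(0,1)$,
\[
\Rw(\hw_g)\to0\ \text{ if }\ g\theta>\frac{|\rho|}{1-\rho^2},\qquad
\Rw(\hw_g)\to1\ \text{ if }\ g\theta<\frac{|\rho|}{1-\rho^2}.
\]
\item[(b)] Let $g\to0$ and $gs\to\infty$, and put $\lambda=\kappa/\det(\kappa\I+\N\bSigma)$. Then $m_b(\hw_g-\lambda\hw_0)/m^*\to1$ for both groups.
\end{enumerate}
\end{proposition}

\begin{proposition}[Three or more groups]\label{pro:three}
Fix $K\ge3$ groups with orthogonal means of squared norm $R_+$, and let $n_-$ be the smallest group size. Let Assumption~\ref{asm} hold and put $\sigma=s(n_-/n)^{1/6}$.
\begin{enumerate}
\item[(a)] If $\sigma\to\infty$, then $\Rw(\hw_{1/2})\to0$.
\item[(b)] If $\sigma=O(1)$ and another group has size $\lceil n^{1/3}n_-^{2/3}\rceil$, then for every $g_0<1$ the error $\inf_{g\le g_0}\Rw(\hw_g)$ stays bounded away from $0$ with probability tending to one.
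\end{enumerate}
\end{proposition}

In this model, weights with $\beta_b=\sqrt{n_b}$ give $M_b\ge s/\sqrt{2K}$. An unweighted estimator with $\tau\ge0$ has $\beta_b\asymp n_b/\kappa$, so its smallest $M_b$ is of order $s\sqrt{n_-/n}$. In the worst case over group sizes, the required $R_+^2$ is thus $d/n_-$ times $1$ with weights, times $(n/n_-)^{1/3}$ with negative ridge, and times $n/n_-$ with nonnegative ridge.

\section{Proof of Theorems~\ref{thm:formula} and~\ref{thm:dominate}}\label{sec:proof}

Step 1 separates the group averages from the rest of the sample, which is pure noise. Step 2 describes how that noise acts on a fixed subspace. Step 3 solves the resulting $K$-dimensional system and proves Theorem~\ref{thm:formula}. Step 4 compares implicit and explicit weights. Throughout, $\tau=\tau(g)$ and
\[
p=1-n/\kappa=1-g\sqrt{n/d}\in[1/2,1],\qquad\text{so that}\qquad\tau=p(\kappa-d).
\]

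\textbf{Step 1.}
Let $\Z=\operatorname{diag}(\y)\X$, so that $\hw=\Z^\top(\Z\Z^\top+\tau\I)^{-1}\bDelta^{-1}\one$. Let the columns of $\U\in\R^{n\times K}$ be the group indicators scaled to unit length, and complete $\U$ to an orthogonal matrix $[\U,\U_\perp]$. Then
\[
\B:=\Z^\top\U=\F+\E,\qquad \W:=\U_\perp^\top\Z,\qquad \bDelta^{-1}\one=\U\bc,
\]
where $\F$ has columns $\sqrt{n_b}\,\bmu_b$ and $c_b=\sqrt{n_b}/\Delta_b$. The matrices $\E\in\R^{d\times K}$ and $\W\in\R^{(n-K)\times d}$ are independent and standard Gaussian. Define
\[
\bP_g=\I-\W^\top(\W\W^\top+\tau\I)^{-1}\W,\qquad \bP_0=\I.
\]
In the new basis, the Schur complement of the block $\W\W^\top+\tau\I$ in $\Z\Z^\top+\tau\I$ is $\B^\top\bP_g\B+\tau\I$. We show below that both are positive definite. Then so is $\X\X^\top+\tau\I$, and block elimination gives
\begin{equation}\label{eq:reduced}
\hw=\bP_g\B(\B^\top\bP_g\B+\tau\I)^{-1}\bc .
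\end{equation}

\textbf{Step 2.}
The matrix $\bP_g$ can have norm of order $\sqrt{d/n}$, but it is well behaved on a fixed subspace. Appendix~\ref{app:primitive} proves the following.

\begin{lemma}\label{lem:primitive}
Let $\mathcal V\subset\R^d$ be a subspace of dimension at most $2K$ that is independent of $\W$. With probability at least $1-\delta/2$, for all $g\in(0,g_0]$ and all unit vectors $\bu,\bv\in\mathcal V$, we have $\W\W^\top+\tau\I\succ0$ and
\[
\big|\bu^\top\bP_g\bv-p\,\bu^\top\bv\big|\le C\sqrt{\frac Ld},\qquad
\Big|\nm{\bP_g\bu}^2-\frac{p^2}{1-g^2}\Big|\le C\eta,\qquad
\nm{\partial_g\bP_g\bu}\le C.
\]
\end{lemma}

We take $\mathcal V$ to be the span of the means and the columns of $\B$. Put
\[
\T=\F^\top\F+d\I,\qquad \bH=\F^\top\F+\kappa\I,\qquad \nm{\ba}_{\T}=\|\T^{1/2}\ba\|.
\]
By the Gaussian bounds recalled in Appendix~\ref{app:primitive}, with probability at least $1-\delta/2$ we have $\|\E^\top\E-d\I\|\le C\sqrt{dL}$, and $\|\E^\top\bv\|\le C\sqrt L$ for all unit $\bv$ in the span of the means. Since $\|\F\T^{-1/2}\|\le1$ and $\T\succeq d\I$, it follows that
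\begin{equation}\label{eq:BB}
\big\|\T^{-1/2}\B^\top\B\T^{-1/2}-\I\big\|\le C\sqrt{L/d}.
\end{equation}
Combining this with Lemma~\ref{lem:primitive} and $\tau/p=\kappa-d$ gives
\begin{equation}\label{eq:system}
p^{-1}(\B^\top\bP_g\B+\tau\I)=\bH+\T^{1/2}\bPsi\T^{1/2},\qquad \nm{\bPsi}\le C\sqrt{L/d}.
\end{equation}

\textbf{Step 3.}
The matrices $\T$ and $\bH$ commute, and $\|\T\bH^{-1}\|\le\max(1,d/\kappa)\le\sqrt{d/n}$. So the matrix in~\eqref{eq:system} is at least $(1-C\eta)\bH\succ0$. Let $\ha$ solve $(\bH+\T^{1/2}\bPsi\T^{1/2})\ha=\bc$, and let $\ba=\bH^{-1}\bc$. Then $\hw=p^{-1}\bP_g\B\ha$ by~\eqref{eq:reduced}, and
\[
\ha-\ba=-\bH^{-1}\T^{1/2}\bPsi\T^{1/2}\ha .
\]
Hence $\nm{\ha-\ba}_{\T}\le C\eta\nm{\ha}_{\T}$, and $\nm{\ha}_{\T}=(1+O(\eta))\nm{\ba}_{\T}$. Lemma~\ref{lem:primitive} and~\eqref{eq:BB} now give
\begin{equation}\label{eq:norm}
\sqrt{1-g^2}\,\nm{\hw}=(1+O(\eta))\nm{\ba}_{\T}.
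\end{equation}
For the inner products, write
\[
\bmu_b^\top\hw-\bmu_b^\top\F\ba=\bmu_b^\top(p^{-1}\bP_g-\I)\B\ha+\bmu_b^\top\E\ha+\bmu_b^\top\F(\ha-\ba).
\]
By Step 2, the first two terms are at most $C\nm{\bmu_b}\sqrt{L/d}\,\nm{\ba}_{\T}$ in absolute value. For the third,
\[
\|\F\bH^{-1}\T^{1/2}\|^2\le\sup_{t\ge0}\frac{t(t+d)}{(t+\kappa)^2}\le1+\frac d\kappa,
\]
so it is at most $C\nm{\bmu_b}\sqrt{L/d+L/\kappa}\,\nm{\ba}_{\T}$. Both $d$ and $\kappa$ are at least $\sqrt{nd}$. Finally, $\F^\top\F=\N^{1/2}\bSigma\N^{1/2}$ gives
\[
\bbeta=\N^{1/2}\ba,\qquad \bmu_b^\top\F\ba=(\bSigma\bbeta)_b,\qquad \nm{\ba}_{\T}=D(\bbeta).
\]
With~\eqref{eq:norm}, this proves~\eqref{eq:unnormalized}, and division gives~\eqref{eq:margin}. None of the events used depends on $\bDelta$, so Theorem~\ref{thm:formula} follows. \qed

\medskip
\textbf{Step 4.}
The next lemma is deterministic and is proved in Appendix~\ref{app:plane}. Part (ii) is the key estimate. However large the imbalance or the signal is, all the upweighting between $r_g$ and $1$ is worth at most $4/(3g)$ in minority margin.

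\begin{lemma}\label{lem:plane}
Let $R_-\ge0$ and $d\ge R_+n$.
\begin{enumerate}
\item[(i)] We have $m^*=M_-(r^*)$ for some $r^*\in[\epsilon,1]$, and $m^*\ge M_-(1)\ge s/\sqrt3$. Also $M_+\ge M_-\ge0$ on $[0,1]$.
\item[(ii)] For $\epsilon\le r'\le r$,
\begin{equation}\label{eq:increment}
M_-(r)-M_-(r')\le\frac{4\nu n_-}{3\sqrt{nd}}\Big(\frac1{r'}-\frac1r\Big).
\end{equation}
In particular, $M_-(r_g)\ge M_-(r)-4/(3g)$ for all $r\in[r_g,1]$.
\item[(iii)] If $r\in[\epsilon,1]$ and $m=M_-(r)\ge8$, there is $g\in[0,1/2]$ with $r_g\le r$ and
\[
\sqrt{1-g^2}\,M_b(r_g)\ge(1-2m^{-2/3})M_b(r)\qquad\text{for both }b.
\]
\end{enumerate}
\end{lemma}

To prove Theorem~\ref{thm:dominate}, let $\kappa'$ correspond to $\tau'$ and let $q=\Delta_+/\Delta_-\ge1$. Up to a positive factor,
\[
\beta_+=R_++\frac{\kappa'}{n_-}-qR_-\le\nu+\frac{\kappa'}{n_-},\qquad
\beta_-=q\Big(R_++\frac{\kappa'}{n_+}\Big)-R_-\ge\nu+\frac{\kappa'}{n_+}.
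\]
Since $M_+(\bbeta)-M_-(\bbeta)=\nu(\beta_+-\beta_-)/D(\bbeta)$, the hypothesis gives $\beta_+\ge\beta_->0$. Thus $r=\beta_-/\beta_+$ lies in $[\epsilon,1]$. Take $g$ from Lemma~\ref{lem:plane}(iii) and apply~\eqref{eq:margin} to both estimators. \qed

\medskip
The penalty in Corollary~\ref{cor:fixed} is $\tau(1/2)$. By Lemma~\ref{lem:plane}(i,ii), both groups have
\[
\sqrt{3/4}\,M_b(r_{1/2})\ge\frac{\sqrt3}2\Big(\frac s{\sqrt3}-\frac83\Big)=\frac s2-\frac4{\sqrt3}.
\]
Equation~\eqref{eq:margin} with $\delta=1/n$, together with $\sqrt s\le1+s$, gives $m_b(\hw_{1/2})\ge s/3-3$ for large $n$. \qed

\section{Conclusion}\label{sec:conclusion}

In the two-group model of~\cite{lm}, the ridge parameter alone achieves the worst-group error exponent of the best importance weights, and it can be tuned without group labels. A single penalty helps less if the spurious feature dominates or if there are more groups, and we determined by how much.

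Our analysis uses isotropic Gaussian noise and keeps $g$ bounded away from the spectral edge $g=1$. We have not given a data-driven choice of $\lambda$ in Proposition~\ref{pro:dominant}(b). It would be useful to know which anisotropic noise spectra allow the same effect, and whether deleting the diagonal of the Gram matrix preserves it when the noise level varies between examples.

\appendix

\section{Proof of the resolvent lemma (Lemma~\ref{lem:primitive})}\label{app:primitive}

We use the classical leave-one-out derivation of the Marchenko--Pastur equation~\cite{bs}, keeping the errors uniform in $d/n$. Two standard facts are needed.
\begin{enumerate}
\item[(F1)] For $k\le d$, the singular values of a $k\times d$ standard Gaussian matrix are within $\sqrt k+\sqrt{2t}$ of $\sqrt d$, with probability at least $1-2e^{-t}$~\cite{ds}.
\item[(F2)] For a fixed symmetric $\A$ and $\bh\sim\mathcal N(\bs0,\I)$, we have $|\bh^\top\A\bh-\tr\A|\le C(\nm{\A}_F\sqrt t+\nm{\A}t)$, with probability at least $1-2e^{-t}$~\cite{rv}.
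\end{enumerate}
We apply them $O(n^2)$ times with $t$ a large multiple of $L$, for $g$ on the grid $\{jg_0/n:1\le j\le n\}$. A union bound keeps the total failure probability below $\delta/2$.

\paragraph{Bounds on the spectrum.}
By (F1), the eigenvalues of $\W\W^\top$ are $\lambda_j=d+n+\sqrt{nd}\,\xi_j$ with $|\xi_j|\le2+C\eta$. Therefore
\begin{equation}\label{eq:spectrum}
(\lambda_j+\tau)/\kappa=1+g\xi_j+g^2\in\big[(1-g_0)^2/2,\ 5\big]\qquad\text{for all }g\le g_0 .
\end{equation}
This proves positive definiteness. Put
\[
\bGamma=\kappa(\W\W^\top+\tau\I)^{-1},\qquad \gamma=\tfrac1n\tr\bGamma,\qquad \zeta=\tfrac1n\tr\bGamma^2 .
\]
The matrix $\bP_g$ has $d-n+K$ eigenvalues equal to $1$, and its other eigenvalues are those of $(\tau/\kappa)\bGamma$. Since $|\tau|/\kappa=p|1-d/\kappa|\le\sqrt{d/n}$,
\begin{equation}\label{eq:Pnorm}
\nm{\bP_g}\le C\sqrt{d/n},\qquad \nm{\bP_g}_F\le C\sqrt d .
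\end{equation}
Let $\bh_i$ be row $i$ of $\W$, and let a superscript $(i)$ indicate that this row is deleted. By interlacing, \eqref{eq:spectrum} and~\eqref{eq:Pnorm} still hold after deletion, and $\tr\bGamma$ and $\tr\bGamma^2$ change by at most $C$.

\paragraph{The first trace.}
Let $\omega=g^2-n/\kappa$. From~\eqref{eq:tau},
\[
(\tau+d-n)/\kappa=p+\omega,\qquad n\tau/\kappa^2=-p\omega,\qquad p-\omega=1-g^2 .
\]
The Schur complement formula gives $1/\Gamma_{ii}=(\tau+\bh_i^\top\bP_g^{(i)}\bh_i)/\kappa$. By (F2) and~\eqref{eq:Pnorm}, the quadratic form equals $d-n+n\tau\gamma/\kappa+O(\sqrt{dL})$. Since $\kappa\ge\sqrt{nd}$,
\begin{equation}\label{eq:diag}
1/\Gamma_{ii}=p+\omega-p\omega\gamma+O(\eta).
\end{equation}
Multiply by $\Gamma_{ii}$ and average over $i$. With $\phi=1-p\gamma$, the result is
\[
\phi\,\big(\phi+(1-g^2)\gamma\big)=(1-p\gamma)(1-\omega\gamma)=O(\eta).
\]
By~\eqref{eq:spectrum}, all these quantities are $C$-Lipschitz in $g$, so this estimate extends from the grid to $[0,g_0]$. Moreover $(1-g^2)\gamma\ge c$, and $\phi=K/n$ at $g=0$. The continuous function $\phi$ can never equal $-c/2$, because the left side would then have absolute value at least $c^2/4$. Hence the second factor is always at least $c/2$, and $\phi=O(\eta)$. Using~\eqref{eq:diag} again, on the grid we have
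\[
\gamma=1/p+O(\eta),\qquad \Gamma_{ii}=1/p+O(\eta).
\]

\paragraph{The second trace.}
Block inversion gives
\[
(\bGamma^2)_{ii}=\Gamma_{ii}^2\big(1+\bh_i^\top\bs J_i\bh_i\big),\qquad
\bs J_i=\kappa^{-2}\,\W^{(i)\top}(\bGamma^{(i)})^2\W^{(i)} .
\]
The matrix $\bs J_i$ has rank at most $n$ and norm at most $Cd/\kappa^2\le C/n$. Its trace is
\[
\kappa^{-1}\tr\bGamma^{(i)}-\tau\kappa^{-2}\tr(\bGamma^{(i)})^2=(1-p)\gamma+p\omega\zeta+O(1/n).
\]
Applying (F2) and averaging gives $p^2\zeta=1/p+p\omega\zeta+O(\eta)$. Thus $\zeta=1/(p^2(1-g^2))+O(\eta)$. Substituting $\tau/\kappa=p(1-g\sqrt{d/n})$, we obtain
\begin{align*}
\frac{\tr\bP_g}{d}&=1-\frac{n-K}d+\frac nd\,\frac\tau\kappa\,\gamma=p+O(\sqrt{L/d}),\\
\frac{\tr\bP_g^2}{d}&=1-\frac nd+\frac{(\sqrt{n/d}-g)^2}{1-g^2}+O(\eta)=\frac{p^2}{1-g^2}+O(\eta).
\end{align*}

\paragraph{Quadratic forms.}
Fix a unit vector $\bu$. By rotation invariance of $\W$, in computing the law of $\bu^\top\bP_g\bu$ and $\bu^\top\bP_g^2\bu$ we may replace $\bu$ by $\bh/\nm{\bh}$, with $\bh$ an independent standard Gaussian vector. We have $\nm{\bh}^2=d+O(\sqrt{dL})$, and \eqref{eq:Pnorm} gives $\|\bP_g^2\|\le Cd/n$ and $\|\bP_g^2\|_F\le Cd/\sqrt n$. So (F2) yields, on the grid,
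\begin{equation}\label{eq:forms}
\bu^\top\bP_g\bu=p+O(\sqrt{L/d}),\qquad \bu^\top\bP_g^2\bu=\frac{p^2}{1-g^2}+O(\eta).
\end{equation}
The same argument shows that the projection of $\bu$ on the row space of $\W$ has squared norm at most $Cn/d$.

The matrix $\I-\bP_g$ vanishes on the orthogonal complement of that row space. Its eigenvectors do not depend on $g$, and its other eigenvalues are
\[
\frac{\lambda_j}{\sqrt{nd}}\cdot\frac{g}{1+g\xi_j+g^2}.
\]
These numbers and their derivatives in $g$ are $O(\sqrt{d/n})$. Hence, for all $g\le g_0$,
\[
\nm{\bP_g\bu}\le C,\qquad \nm{\partial_g\bP_g\bu}\le C,\qquad |\bu^\top\partial_g\bP_g\bu|\le C\sqrt{n/d}.
\]
Since also $|\partial_gp|=\sqrt{n/d}$, the estimates~\eqref{eq:forms} extend from the grid to all $g\le g_0$. Apply these bounds to an orthonormal basis of $\mathcal V$ and to the normalized sums of pairs of basis vectors. Polarization completes the proof. \qed

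\section{Proof of the comparison lemma (Lemma~\ref{lem:plane})}\label{app:plane}

Let $D_0^2=R_++d/n_+$, which is at most $3d/n$. We have
\[
M_+(r)=\frac{R_++R_-r}{D(r)},\qquad M_-(r)=\frac{R_-+R_+r}{D(r)},\qquad
D(r)^2=D_0^2+2R_-r+\Big(R_++\frac d{n_-}\Big)r^2 .
\]
For either sign of $R_-$, differentiation gives
\begin{equation}\label{eq:derivatives}
M_+'(r)=\frac{R_-d/n_+-r(R_+^2-R_-^2+R_+d/n_-)}{D(r)^3},\qquad
M_-'(r)=\frac{R_+^2-R_-^2+R_+d/n_+-rR_-d/n_-}{D(r)^3}.
\end{equation}
For $R_-\ge0$, it follows that $M_+$ is nonincreasing on $[\epsilon,\infty)$ and $M_-$ is nondecreasing on $[0,\epsilon]$.

\emph{(i)} In the inner product whose norm is $D$, the number $(\bSigma\bbeta)_b$ is the inner product of $\bbeta$ with column $b$ of $(\bSigma+d\N^{-1})^{-1}\bSigma$. These columns are positive multiples of
\[
\big(R_+^2-R_-^2+R_+d/n_-,\ R_-d/n_+\big)\quad\text{and}\quad\big(R_-d/n_-,\ R_+^2-R_-^2+R_+d/n_+\big).
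\]
Projecting $\bbeta$ on the cone they generate decreases neither inner product and does not increase $D(\bbeta)$. Since $m^*>0$, it is attained at a nonnegative vector, that is, at a ratio $r\in[0,\infty]$. The difference $M_+-M_-=\nu(1-r)/D(r)$ has the sign of $1-r$. The monotonicity above therefore places a maximizer in $[\epsilon,1]$, where the smaller margin is $M_-$. Finally, using $R_+\le d/(2n_-)$,
\[
M_-(1)=\frac{R_++R_-}{\sqrt{2(R_++R_-)+d/n_++d/n_-}}\ge\frac{R_+}{\sqrt{2R_++2d/n_-}}\ge\frac s{\sqrt3}.
\]

\emph{(ii)} For $r\ge\epsilon$, the numerator of $M_-'$ is at most $\nu(R_++R_-+d/n_+)\le2\nu D_0^2$. Also $D(r)^2\ge D_0^2(1+t)$, where $t=r^2d/(n_-D_0^2)$. Since $t(1+t)^{-3/2}\le2/(3\sqrt3)$,
\[
M_-'(r)\le\frac{2\nu}{D_0}\cdot\frac{2}{3\sqrt3\,t}=\frac{4\nu D_0n_-}{3\sqrt3\,d\,r^2}\le\frac{4\nu n_-}{3\sqrt{nd}\,r^2}.
\]
Integration gives~\eqref{eq:increment}. The second claim follows because $1/r_g-1\le\kappa/(\nu n_-)$ by~\eqref{eq:rg}.

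\emph{(iii)} Let $g_1=m^{-1/3}\le1/2$. For $g\le g_1$ we have $\sqrt{1-g^2}\ge1-\frac23m^{-2/3}$. If $r\le r_{g_1}$, choose $g\le g_1$ with $r_g=r$. Otherwise choose $g=g_1$. Then $M_+(r_g)\ge M_+(r)$ by monotonicity, and $M_-(r_g)\ge(1-\frac43m^{-2/3})m$ by (ii). Multiplying the two factors proves the claim. \qed

\section{Proof of Theorem~\ref{thm:tune}}

The validation loss weights each group by its frequency, so it need not track the worst group. We show that along the ridge path this makes no first-order difference.

\paragraph{The split.}
The number $n_b'$ of held-out examples in group $b$ is hypergeometric, with variance at most its mean. Hence $n_b'/(\pi_n n_b)\to1$, and we may fix a sequence of splits with this property. The training counts are then $(1-o(1))n_b$. This preserves Assumption~\ref{asm}, and it changes $D$, and therefore $m^*$, by a factor $1+o(1)$. From now on all parameters refer to the training part, with the group names exchanged if needed to keep $n_-\le n_+$. Put
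\[
\ell=\log(n_+'/n_-')=\log(1/\epsilon)+o(1),\qquad m_b(g)=m_b(\hw_g),\qquad \bar m_b(g)=\sqrt{1-g^2}\,M_b(r_g).
\]
We work on the event used to prove Theorem~\ref{thm:formula}, with $g_0=1/2$. Since $s\le\sqrt3\,m^*$,
\begin{equation}\label{eq:uniform}
m_b(g)=(1+o(1))\,\bar m_b(g)+o(m^*)\qquad\text{uniformly in }g\in[0,1/2].
\end{equation}
We have $\bar m_-\le\bar m_+$ and $\bar m_-\le m^*$. It therefore suffices to prove $\bar m_-(\hat g)\ge(1-o_P(1))m^*$.

\paragraph{The validation loss.}
Let $\bu_g=\hw_g/\nm{\hw_g}$. The loss equals $\sum_bn_b'e^{-m_b(g)}Y_b(g)$, where $Y_b(g)$ is the average of $\exp(-\z_i^\top\bu_g)$ over the held-out examples of group $b$. For deterministic $g$ we have $\mathbb EY_b(g)=\sqrt e$, so $Y_b(g)=O_P(1)$.

For a uniform lower bound, let $\bar\z_b$ be the average of those noise vectors. Jensen's inequality gives $Y_b(g)\ge\exp(-\bar\z_b^\top\bu_g)$. Let $\bv_1,\bv_2$ be an orthonormal basis of the column space of $\B$. By~\eqref{eq:reduced} and Lemma~\ref{lem:primitive}, $\bu_g$ is a combination of $\bP_g\bv_1$ and $\bP_g\bv_2$ with coefficients bounded by $C$. Hence
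\[
\sup_{g\le1/2}|\bar\z_b^\top\bu_g|\le C\sum_{j=1}^2\Big(|\bar\z_b^\top\bv_j|+\int_0^{1/2}|\bar\z_b^\top\partial_g\bP_g\bv_j|\,dg\Big).
\]
Given the training data, the right side has expectation at most $C$, by the last bound in Lemma~\ref{lem:primitive}. Comparing the loss at $\hat g$ with the loss at any deterministic $g^\circ\in[0,1/2]$ now gives
\begin{equation}\label{eq:oracle}
\min\{m_+(\hat g),\ m_-(\hat g)+\ell\}\ \ge\ \min\{m_+(g^\circ),\ m_-(g^\circ)+\ell\}-O_P(1).
\end{equation}

\paragraph{The choice of $g^\circ$.}
By passing to subsequences, we may assume that $\epsilon$ is bounded below or tends to $0$. In the first case $\ell=O(1)$. Take $g^\circ$ from Lemma~\ref{lem:plane}(iii) with $r=r^*$. Then~\eqref{eq:oracle} and~\eqref{eq:uniform} finish the proof.

Now let $\epsilon\to0$, and put $r^\circ=\min(r^*,\epsilon^{1/3})$. Since $\nu n_-/\sqrt{nd}\le s\sqrt\epsilon$, the bound~\eqref{eq:increment} gives
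\[
M_-(r^\circ)\ge m^*-\tfrac43s\,\epsilon^{1/6}=(1-o(1))m^* .
\]
Lemma~\ref{lem:plane}(iii) with $r=r^\circ$ supplies $g^\circ$ with $r_{g^\circ}\le\epsilon^{1/3}$ and $\bar m_-(g^\circ)=(1-o(1))m^*$. We will use that, for every $g$,
\begin{equation}\label{eq:ratio}
\frac{\bar m_-(g)}{\bar m_+(g)}=\frac{\rho+r_g}{1+\rho r_g}\in[\rho,\ \rho+r_g].
\end{equation}

If $m_+(g^\circ)\ge m_-(g^\circ)+\ell$, then~\eqref{eq:oracle} gives $m_-(\hat g)\ge m_-(g^\circ)-O_P(1)$, and we are done by~\eqref{eq:uniform}. For large $n$ this always happens when $\rho\le\epsilon^{1/4}$, because~\eqref{eq:ratio} then gives $\bar m_+(g^\circ)\ge\bar m_-(g^\circ)/(2\epsilon^{1/4})\gg m^*+\ell$.

In the remaining case, $\rho>\epsilon^{1/4}$ and~\eqref{eq:oracle} gives $m_+(\hat g)\ge m_+(g^\circ)-O_P(1)$. By~\eqref{eq:uniform}, $\bar m_+(\hat g)\ge(1-o_P(1))\bar m_+(g^\circ)$. Applying~\eqref{eq:ratio} at $\hat g$ and at $g^\circ$,
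\[
\bar m_-(\hat g)\ge\rho\,\bar m_+(\hat g)\ge(1-o_P(1))\frac{\rho}{\rho+\epsilon^{1/3}}\,\bar m_-(g^\circ)=(1-o_P(1))m^* .
\]
This proves the theorem. \qed

\section{Proofs of Propositions~\ref{pro:critical},~\ref{pro:dominant} and~\ref{pro:three}}

Write $\theta=R_+n_-/\sqrt{nd}=s\sqrt{n_-/n}$. If $R_+n/d\to0$, then $D(r)^2=(1+o(1))(d/n_-)(\epsilon+r^2)$ uniformly for $r\in[0,1]$. Together with~\eqref{eq:rg}, this gives
\begin{equation}\label{eq:simple}
M_-(r)=\frac{(1+o(1))\,s(\rho+r)}{\sqrt{\epsilon+r^2}},\quad
M_+(r)=\frac{(1+o(1))\,s(1+\rho r)}{\sqrt{\epsilon+r^2}},\quad
r_g=\frac{(1-\rho)g\theta+\epsilon}{(1-\rho)g\theta+1}.
\end{equation}
In Propositions~\ref{pro:critical} and~\ref{pro:dominant}(a), $s$ is bounded below and $R_+n/d\ge s\sqrt{n/d}$. Hence $n/d\to0$, and Theorem~\ref{thm:formula} applies.

\subsection{Proof of Proposition~\ref{pro:critical}}
Here $\rho=0$ and $\theta/\sqrt\epsilon\to s$, so $r_g/\sqrt\epsilon\to gs$ uniformly in $g$. By~\eqref{eq:simple}, $M_+(r_g)\to\infty$ and $M_-(r_g)\to gs^2/\sqrt{1+g^2s^2}$. The stated limit follows from~\eqref{eq:margin}.

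With $t=g^2$, the squared limiting margin is $s^4t(1-t)/(1+s^2t)$. Its derivative has the sign of $1-2t-s^2t^2$. The maximum is therefore at $t=1/(1+\sqrt{1+s^2})$, where it equals $(\sqrt{1+s^2}-1)^2$.

By~\eqref{eq:derivatives}, $M_-$ is increasing, so $m^*=M_-(1)\to s$. Thus the best weights give $Q(s)$. Finally, $\tau\ge-(1-c)d$ implies $\kappa\ge cd-\sqrt{nd}$. Then $g\to0$, and the limiting margin is $0$. \qed

\subsection{Proof of Proposition~\ref{pro:dominant}}
\emph{(a)} Now $s\to\infty$ and $r_g\to u/(1+u)$, where $u=(1+|\rho|)g\theta$. The limit of $\rho+r_g$ has the sign of $g\theta-|\rho|/(1-\rho^2)$. If this is nonzero, \eqref{eq:simple} shows that $M_-(r_g)$ has the same sign and magnitude at least a constant times $s$. The margin $M_+(r_g)$ is positive and also at least a constant times $s$. The additive error in~\eqref{eq:margin} is $o(\sqrt s)$, so both limits follow. For $\tau\ge0$ we have $g\le\sqrt{n/d}\to0$. Then $\rho+r_g\to\rho<0$, and the minority margin tends to $-\infty$.

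\emph{(b)} The matrix $\bSigma^{-1}$ has positive entries, so both $M_b(\bbeta)$ can be positive only if $\bbeta$ is positive. By~\eqref{eq:derivatives}, $M_-$ increases and $M_+$ decreases for $r>0$. Hence $m^*=M_\pm(1)\asymp s$.

Inverting $\bSigma+\kappa\N^{-1}$ shows that the vector $\bbeta$ of $\hw_g$ is
\[
\bbeta=t\one+\lambda\N\one,\qquad t=\lambda\nu n_+n_-/\kappa .
\]
Since $D(\N\one)^2\le2nd$, $D(\one)^2\ge d/n_-$ and $\nu\ge R_+$,
\[
\frac{D(\lambda\N\one)}{D(t\one)}\le\frac{2\sqrt2}{gs}\to0 .
\]
Apply~\eqref{eq:unnormalized} to $\hw_g$ and to $\hw_0$. Subtraction and the triangle inequality give
\[
\bmu_b^\top(\hw_g-\lambda\hw_0)=t(\bSigma\one)_b+o(\sqrt s)\,D(t\one),\qquad
\nm{\hw_g-\lambda\hw_0}=(1+o(1))\,D(t\one).
\]
The ratio is $(1+o(1))M_b(1)=(1+o(1))m^*$. \qed

\subsection{Proof of Proposition~\ref{pro:three}}
Here $\bSigma=R_+\I$, so $\beta_b=n_b/(R_+n_b+\kappa)$. Since $s\le\sigma n^{1/6}$, the square of the additive error in~\eqref{eq:margin} is $O(Ls/\sqrt n)=o(\sigma)$.

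\emph{(a)} Using $R_+n_b\le d$ and $(R_+n_b+\kappa)^2\ge4R_+n_b\kappa$,
\[
D(\bbeta)^2=\sum_b\frac{(R_+n_b+d)\,n_b}{(R_+n_b+\kappa)^2}\le\frac{Kd}{2R_+\kappa}.
\]
With $\kappa=2\sqrt{nd}$, every group therefore has
\[
M_b(\bbeta)^2\ge\frac{R_+\kappa}{2Kd}\min\Big\{1,\frac{R_+n_-}{\kappa}\Big\}^2
=\frac1K\min\Big\{s\sqrt{\frac n{n_-}},\ \frac{\sigma^3}4\Big\}.
\]
For $\sigma\ge2$ this is at least $\sigma/K$. So all test margins tend to infinity.

\emph{(b)} Let $n_0=\lceil n^{1/3}n_-^{2/3}\rceil$ be the size of the other group, and let $\beta_0$ be its coefficient. Then $D(\bbeta)\ge\beta_0\sqrt{d/n_0}$. For every $\kappa\ge\sqrt{nd}$, the smallest group has
\[
M_-(\bbeta)\le\frac{R_+n_-}{\sqrt{dn_0}}\cdot\frac{R_+n_0+\kappa}{R_+n_-+\kappa}
\le\frac{R_+n_-}{\sqrt{dn_0}}\Big(1+\frac{R_+n_0}{\sqrt{nd}}\Big)\le\sigma(1+2\sigma).
\]
By~\eqref{eq:margin}, its test margin is bounded uniformly in $g\le g_0$. \qed

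\end{document}
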